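# On the Possible Sums of Many Random Variables with a Given Marginal Distribution

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $P$ be a distribution on $R^d$ whose support is compact and lies in no hyperplane. Let $N(P)$ be the set of all $n$ for which $n$ random variables with distribution $P$ can have a constant sum. We prove a dichotomy. If $P$ is not concentrated on an additive semigroup of Lebesgue measure zero, then $N(P)$ contains all large $n$. Moreover, up to the loss of a fixed number of summands, the convex order is then the only restriction on the distribution of the sum. Otherwise almost all small linear perturbations of $P$ admit no constant sum at all. The self-similar distributions fall under the first case. We also show that every additive semigroup of positive integers equals $N(P)$ for some finitely supported $P$ on the line.

## 1. Introduction

Gaffke and Rüschendorf [3] ask when random variables with given marginals can have a constant sum, and they treat two examples with equal marginals. For the exponential distribution no number $n$ of summands works, because of the one-sided tail. For the uniform distribution every $n\ge2$ works, as they show by putting together solutions for $n=2$ and $n=3$. The same device shows that the set $N(P)$ of admissible $n$ is always closed under addition. This suggests two questions. What can prevent a *bounded* distribution from having a constant sum, however many summands are allowed? And is closure under addition the only law that $N(P)$ obeys?

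A distribution with $n\in N(P)$ is now called $n$-completely mixable (Wang and Wang [12]). Puccetti, Wang and Wang [10] proved that a density on a bounded interval which is bounded away from zero has this property for all large $n$. The survey [13] raises the question for general densities. The whole set of possible sums was studied by Mao and Wang [7], who showed that after scaling it is asymptotically described by the convex order. For the uniform distribution and $n\ge3$ this description is exact (Mao, Wang and Wang [8]).

In section two we show that, for compact support, the obstruction is arithmetic and has nothing to do with the existence of a density. We characterize the distributions for which the convex order describes the possible sums exactly, up to a fixed number of summands. They are also the distributions for which constant sums of many terms survive every change to an equivalent measure. An individual distribution outside this class may still have a constant sum, for instance by symmetry, and we do not decide when this happens.

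In section three we verify the criterion for a class of distributions that includes the singular self-similar ones. We also show that it cannot be expressed in terms of subgroups or of Hausdorff dimension. In section four we answer the second question: every additive semigroup occurs.

## 2. A Dichotomy Theorem

In this section $P$ is a probability measure on $R^d$ whose support $S$ is compact and lies in no affine hyperplane. Let $\mu$ be its mean, $\Sigma$ its covariance matrix and $L$ the diameter of $S$. Let $X$ have distribution $P$. We write $B(x,r)$ for closed balls and
$$A^{(k)}:=\{x_1+\dots+x_k\mid x_1,\dots,x_k\in A\}.$$
Define

$$\mathfrak S_n:=\Big\{\text{distributions of }\sum_{i=1}^n(X_i-\mu)\ \Big|\ \text{each }X_i\text{ has distribution }P\Big\},$$

$$\mathfrak C_n:=\Big\{\text{distributions }Q\ \Big|\ \int u\,dQ\le \mathrm E\,u(n(X-\mu))\text{ for all convex }u:R^d\to R\Big\}.$$

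By Jensen's inequality $\mathfrak S_n\subset\mathfrak C_n$ and $\delta_0\in\mathfrak C_n$. We have $n\in N(P)$ if and only if $\delta_0\in\mathfrak S_n$.

We call $P$ *thin* if there is a σ-compact set $A$ with $P(A)=1$ such that all $A^{(k)}$ are Lebesgue null sets. Equivalently, $P$ is concentrated on an additive semigroup of Lebesgue measure zero. This property is invariant under translations and depends only on the null sets of $P$.

For small $|y|$ define the *linear perturbation*
$$dP_y(x):=\big(1+y^T\Sigma^{-1}(x-\mu)\big)\,dP(x).$$
It is a probability measure with mean $\mu+y$ and with the same null sets as $P$.

We use the duality theorem of [3] (Theorem 1 and Remark 1). If $Z$ is a compact metric space and $\varphi\in C(Z^n)$, then the minimum of $\int\varphi$ over all probability measures with marginals $P_1,\dots,P_n$ is attained and equals
$$\sup\Big\{\sum_i\int f_i\,dP_i\ \Big|\ f_i\in C(Z),\ \sum_i f_i(x_i)\le\varphi(x_1,\dots,x_n)\Big\}.\tag{1}$$

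The following lemma is a known randomized form of the Shapley–Folkman lemma (cf. Deville and Tillé [1]).

**Lemma 1:** *Let $\nu_1,\dots,\nu_m$ be probability measures on finite sets. Let $D_1,\dots,D_m$ be $R^d$-valued functions on these sets, each with a range of diameter at most $L$. Then the $\nu_i$ have a coupling under which*
$$\Big|\sum_iD_i-\sum_i\int D_i\,d\nu_i\Big|\le dL .$$

**Proof:** The tuples $(\nu_i')$ of probability measures with $\sum\int D_i\,d\nu_i'=\sum\int D_i\,d\nu_i$ form a polytope, defined by nonnegativity and $m+d$ equations. A vertex has at most $m+d$ positive coordinates, so at most $d$ of its components are not point masses. Write $(\nu_i)$ as a mixture of vertices, choose a vertex accordingly, and sample from its components. ∎

**Theorem 2:** *Let the support of $P$ be compact and lie in no hyperplane. The following are equivalent.*

a) *$P$ is not thin.*

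b) *There is a $k\ge2$ such that $A^{(k)}\supset B(k\mu,dL)$ for every compact $A\subset S$ with $P(A)\ge1-1/k$.*

c) *There is a $K$ such that*
$$\mathfrak C_{n-K}\subset\mathfrak S_n\subset\mathfrak C_n\quad\text{for all }n\ge K.\tag{2}$$

d) *Some $\mathfrak S_n$ contains a distribution which is not singular w.r.t. Lebesgue measure.*

e) *For every distribution $Q$ with the same null sets as $P$, the set $N(Q)$ contains all large $n$.*

*If* b) *holds, one can take $K=k^2$. If $P$ is thin, then $N(P_y)=\emptyset$ for Lebesgue almost all small $y$.*

**Proof:** We may assume $\mu=0$. Then $0$ is an interior point of $C:=\operatorname{conv}S$.

a) ⇒ b). Suppose that b) fails. Then for every $j\ge1$ there is a compact $A_j\subset S$ with
$$P(A_j)\ge1-2^{-j},\qquad A_j^{(2^j)}\not\supset B(0,dL).\tag{3}$$
The compact sets $F_a:=\bigcap_{j\ge a}A_j$ increase to a set of probability one. By a), some $F_a^{(k)}$ has positive Lebesgue measure. By Steinhaus' theorem, $F_a^{(2k)}$ contains a ball $B(z,\varepsilon)$ with $\varepsilon>0$. Since $\bigcup F_a$ is dense in $S$, we may increase $a$ so that $0$ is also an interior point of $\operatorname{conv}F_a$.

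Fix an integer $t$ with $t\varepsilon\ge2dL$. For all large $m$ the point $-tz/m$ is the mean of a finitely supported distribution on $F_a$. Lemma 1 then gives $w\in F_a^{(m)}$ with $|w+tz|\le dL$. Hence
$$F_a^{(m+2kt)}\supset w+B(tz,t\varepsilon)\supset B(0,dL)$$
for all large $m$. This contradicts (3), because $F_a\subset A_j$ for $j\ge a$.

b) ⇒ c). Let $n=m+k^2$ with $m\ge0$. For $f\in C(S)$ let $\hat f$ be the concave envelope of $f$ on $C$. It is bounded and upper semicontinuous. By Carathéodory's theorem, $\hat f(z)$ is the maximum of $\int f\,d\nu$ over the finitely supported distributions $\nu$ on $S$ with mean $z$.

We claim that for every $y\in mC$ there are $x_1,\dots,x_n\in S$ with
$$\sum_{i=1}^nx_i=y,\qquad\sum_{i=1}^nf(x_i)\ge m\hat f(y/m)+(n-m)\int f\,dP.\tag{4}$$
For $m=0$ the term $m\hat f(y/m)$ is read as zero.

Adding an affine function to $f$ changes both sides of the inequality by the same amount. Since $\hat f$ has a supporting hyperplane at $0$, we may therefore assume that $\int f\,dP=0$ and that $\hat f$ takes its maximum $M$ at $0$. Then $f\le M$ and $M\ge0$.

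Put $n':=n-k=m+k(k-1)$. Apply Lemma 1 to $n'$ copies of a distribution $\nu$ which realizes $\hat f(y/n')$. Under the resulting coupling $\sum f(x_i)$ has expectation $n'\hat f(y/n')$. So some outcome satisfies
$$\Big|\sum_{i=1}^{n'}x_i-y\Big|\le dL,\qquad\sum_{i=1}^{n'}f(x_i)\ge n'\hat f(y/n')\ge m\hat f(y/m)+k(k-1)M,$$
where the last step uses concavity.

By Markov's inequality for $M-f$, the compact set
$$A:=\{x\in S\mid f(x)\ge-(k-1)M\}$$
has probability at least $1-1/k$. (If $M=0$, it has probability one.) By b) we can choose the remaining $k$ points in $A$ so that the total sum is $y$. They contribute at least $-k(k-1)M$ to $\sum f(x_i)$. This proves (4).

Now let $Q\in\mathfrak C_m$. Testing with the distance to $mC$ shows that $Q$ is concentrated on $mC$. Also $\hat f$ is a decreasing limit on $C$ of finite concave functions on $R^d$. Therefore
$$\int m\hat f(y/m)\,dQ(y)\ge m\int\hat f\,dP\ge m\int f\,dP.\tag{5}$$

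Apply (1), on a large ball $Z$, to the $n+1$ marginals $P,\dots,P,Q$ and to $\varphi:=|x_1+\dots+x_n-y|$. Let $f_1,\dots,f_n,g$ be admissible, and put $f:=\frac1n\sum f_i$. Averaging over cyclic permutations gives $\sum f(x_i)+g(y)\le0$ whenever $x_i\in S$ and $\sum x_i=y\in mC$. By (4) and (5),
$$\int g\,dQ\le-n\int f\,dP=-\sum_i\int f_i\,dP .$$
So the minimum of $\int\varphi$ is zero, which means $Q\in\mathfrak S_n$.

c) ⇒ d). Let $Y$ be uniform on a small ball around $0$, and given $Y$ let $X$ have distribution $P_Y$. Then $X$ has distribution $P$ and $\mathrm E(X\mid Y)=Y$. So the distribution of $Y$ lies in $\mathfrak C_1\subset\mathfrak S_{K+1}$.

d) ⇒ a). If $A$ is σ-compact and $P(A)=1$, then $\sum X_i\in A^{(n)}$ almost surely. So $A^{(n)}$ is not a null set.

a) ⇒ e). The distribution $Q$ is not thin and has support $S$. Apply (2) to $Q$ and note that $\delta_0\in\mathfrak C_{n-K}$.

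Finally let $P$ be thin, with $A$ as in the definition. If $n\in N(P_y)$, then $ny\in A^{(n)}$. The set of $y$ for which this holds for some $n$ is a null set. This proves the last assertion, and with it e) ⇒ a). ∎

**Remark 1:** Condition d) holds whenever $P$, or some convolution power of $P$, has an absolutely continuous part. The inclusion (2) is an analogue for measures of Khovanskii's theorem [5], by which the sumsets of a finite set in a lattice fill out their convex hull up to a layer of bounded width.

**Remark 2:** In contrast to [8], one cannot take $K=0$ in general. Let $P$ have mass $1/2$ at the point $2$ and be uniform on $[0,1]$ otherwise. Then no sum of $n$ terms falls into $(2n-1,2n)$. But a suitable conditional expectation of $nX$ has an atom there.

## 3. Singular Distributions

For the Cantor distribution all sums of independent copies are singular, so d) has to come from dependent summands. Feng and Wu [2] proved that a self-similar set which lies in no hyperplane has a sumset with interior points. We need the same for *every subset of full measure*. We obtain it from two groups of summands which correct each other's errors in turn.

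**Theorem 3:** *Let $X=\mu+\sum_{j\ge1}D_j$. Here the $D_j$ are martingale differences in $R^d$ w.r.t. finite σ-algebras $\mathcal F_0\subset\mathcal F_1\subset\dots$, and $\mathcal F_0$ is trivial. Suppose that there are $c\in(0,1]$ and a summable sequence $s_j>0$ with*
$$|D_j|\le s_j,\qquad \mathrm E(D_jD_j^T\mid\mathcal F_{j-1})\ge c\,s_j^2I,\qquad s_{j+1}\ge c\,s_j.\tag{6}$$
*Then the distribution $P$ of $X$ is not thin, and $N(P)$ contains every $n\ge2\lceil2d/c^2\rceil$.*

**Proof:** Fix $y$ with $|y|\le2ds_1$. Divide $n$ particles into two groups, each of size at least $2d/c^2$. Each particle will run through a decreasing sequence of atoms of $\mathcal F_0,\mathcal F_1,\dots$ and so determine a value $X_i$. The groups move alternately. At time $t=0,1,\dots$ the moving group passes from level $j-1$ to level $j:=\lfloor t/2\rfloor+1$.

We keep track of an error $e_t$, with $e_0:=y$ and $|e_t|\le2ds_j/c$. Let $m$ be the size of the moving group. For a particle $i$ of this group, let $\kappa_i$ be the original conditional distribution of its next atom, and let $\Sigma_i$ be the conditional covariance matrix of $D_j$. Put
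$$\nu_i:=\Big(1+\frac1mD_j^T\Sigma_i^{-1}e_t\Big)\kappa_i.\tag{7}$$
By (6) the second term in the bracket has modulus at most $2d/(c^2m)\le1$. So $\nu_i$ is a probability measure, and $D_j$ has mean $e_t/m$ under it.

Move the group according to the coupling of the $\nu_i$ given by Lemma 1. Define $e_{t+1}$ as $e_t$ minus the sum of the $m$ increments. Given the past, $e_{t+1}$ has mean zero. Also $|e_{t+1}|\le2ds_j$, so the required bound holds at time $t+1$. Since $e_t\to0$, telescoping gives
$$\sum_{i=1}^n(X_i-\mu)=y.$$

It remains to find the marginals. Consider a particle which moves at a time $t\ge1$, and condition on all moves before time $t-1$. This determines the whole past of the particle, and hence $\kappa_i$ and $\Sigma_i$. The error $e_t$ is produced by the other group at time $t-1$ and has conditional mean zero. Since (7) is affine in $e_t$, the conditional distribution of the next atom is exactly $\kappa_i$.

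Thus each particle follows the original transition probabilities, except that the step at time $0$ is changed by a density bounded by $2$. So the distribution of $X_i$ is at most $2P$, and it equals $P$ if $y=0$. Taking $y=0$ gives $n\in N(P)$. Taking general $y$ shows that $A^{(n)}\supset B(n\mu,2ds_1)$ whenever $P(A)=1$. ∎

A distribution $P$ is *self-similar* if it is a finite mixture, with positive weights, of its images under contracting similarities $g_a$. No separation condition is assumed.

**Corollary 4:** *Every self-similar distribution whose support lies in no hyperplane satisfies* a)–e) *of Theorem 2.*

**Proof:** Write $X=\lim_t g_{a_1}\circ\dots\circ g_{a_t}(0)$ with independent, identically distributed indices $a_t$. Let $r$ be the smallest contraction ratio and $\sigma^2$ the smallest eigenvalue of $\Sigma$. Put $\rho:=\sigma r/(2L)$.

Let $\mathcal F_j$ be generated by the indices up to the first time at which the product of their ratios is at most $\rho^j$. Given $\mathcal F_j$, the distribution of $X$ is a similar image of $P$ with ratio in $[r\rho^j,\rho^j]$. Hence $D_j:=\mathrm E(X\mid\mathcal F_j)-\mathrm E(X\mid\mathcal F_{j-1})$ satisfies $|D_j|\le L\rho^{j-1}$, and
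$$\mathrm E(D_jD_j^T\mid\mathcal F_{j-1})=\operatorname{Cov}(X\mid\mathcal F_{j-1})-\mathrm E\big(\operatorname{Cov}(X\mid\mathcal F_j)\mid\mathcal F_{j-1}\big)\ge(\sigma^2r^2-L^2\rho^2)\rho^{2j-2}I.$$
So (6) holds with $s_j=L\rho^{j-1}$ and a suitable $c$. ∎

In the following examples $d=1$, the $q_j\ge2$ are integers, and $R_j:=q_1\cdots q_j$.

**Example 1:** a) Let $X=\sum\xi_j/R_j$, where the $\xi_j$ are independent Bernoulli variables with parameter $p\in(0,1)$. If the $q_j$ are bounded, Theorem 3 applies for every $p$.

If they are unbounded, then
$$S^{(k)}\subset[0,k]\cap\big(R_{j-1}^{-1}\mathbb Z+[0,2k/R_j]\big)\quad\text{for all }j.$$
So $S^{(k)}$ has measure at most $2k(k+1)/q_j$ for all $j$, and $P$ is thin. The set $S$ does not depend on $p$, and the mean is proportional to $p$. Therefore $N(P)=\emptyset$ for almost all $p$. This happens for instance if $q_{2^i}=i+2$ and $q_j=2$ otherwise, although $S$ then has Hausdorff dimension one.

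b) Split the binary digits of a uniform variable $U$ into alternate blocks of rapidly increasing length. This gives $U=U'+U''$, where each term lies in a compact set of Hausdorff dimension zero. Let $P$ be the average of the distributions of $U'$ and $U''$. If $P(A)=1$, then $U\in A^{(2)}$ almost surely. So $P$ is not thin, although its support has dimension zero.

**Example 2:** A distribution on a coset of a proper σ-compact subgroup of $R$ is thin, by Steinhaus' theorem. We show that the converse fails.

We use a theorem of Haight [4] and Ruzsa, in the form given in [9]. For every $j$ and $\varepsilon>0$ there are $q$ and $A\subset\mathbb Z/q\mathbb Z$ with $A-A=\mathbb Z/q\mathbb Z$ and $|A^{(j)}|<\varepsilon q$. Let $q_j,A_j$ correspond to $\varepsilon=1/j$, with representatives in $\{0,\dots,q_j-1\}$.

Choose independent random pairs $(a_j,b_j)\in A_j\times A_j$ such that $a_j-b_j$ is uniform modulo $q_j$. Let $P$ be the average of the distributions of
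$$X':=\sum a_j/R_j\quad\text{and}\quad X'':=\sum b_j/R_j.$$

By induction on $J$, the integer $R_J\sum_{j\le J}(a_j-b_j)/R_j$ is uniform modulo $R_J$. So $X'-X''$ is uniform modulo $1$. If $P$ is concentrated on a coset of a subgroup $G$, then $X'-X''\in G$ almost surely. Hence $G$ contains a set of positive measure, and $G=R$.

On the other hand, for $j\ge k$ the set $S^{(k)}$ is covered modulo $1$ by $R_{j-1}|A_j^{(k)}|$ intervals of length $k/R_j$. Their total length is less than $k/j$, so $P$ is thin. By Theorem 2, almost all $P_y$ are bounded distributions which lie on no coset of a proper subgroup and nevertheless have $N(P_y)=\emptyset$.

## 4. The Possible Numbers of Summands

We now determine which sets occur as $N(P)$. A related result is the theorem of Lam and Leung [6]: the lengths of the vanishing sums of $m$-th roots of unity form the semigroup generated by the prime divisors of $m$.

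There is a reason to expect further laws for $N(P)$. Take a constant sum of $n$ variables, make each of them a member of another constant sum of $m_i$ variables, and delete the $n$ shared variables. This shows that $m_1+\dots+m_n-n\in N(P)$ whenever $n,m_1,\dots,m_n\in N(P)$ are at least $2$. The next lemma shows that such gluing along trees gives nothing beyond addition.

Until Theorem 7, $T$ is a nonempty set of integers $\ge2$ which is closed under addition. For a function $h$ on a finite set, $|h|$ denotes the sum of its values.

**Lemma 5:** *Let $\mathcal L$ be a finite family of finite sets, called lines, whose sizes belong to $T$. Suppose that the incidence graph of points and lines is a forest. If $h=\sum_{\ell\in\mathcal L}c_\ell1_\ell$ takes nonnegative integer values and $h\ne0$, then $|h|\in T$.*

**Proof:** Among any $n$ integers, some nonempty subfamily has a sum divisible by $n$. Therefore
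$$n,m_1,\dots,m_n\in T\quad\text{implies}\quad m_1+\dots+m_n-n\in T.\tag{8}$$

Every nonempty subfamily of $\mathcal L$ has a line with a point that lies on no other line of the subfamily. By induction the $c_\ell$ are integers. Take $|c_\ell|$ copies of each line $\ell$, and call them positive or negative according to the sign of $c_\ell$.

Since $h\ge0$, at each point we can join every negative copy through this point to a positive copy through it, using each positive copy at most once at this point. The resulting graph on the copies is a forest. Indeed, a cycle would give a closed walk without backtracking in the incidence graph. A negative copy of size $n$ has exactly $n$ neighbours.

Label each positive copy by its size. Then $|h|$ is the sum of the labels minus the sum of the sizes of the negative copies. Contract a negative copy of size $n$ and its neighbours, with labels $m_1,\dots,m_n$, to one positive vertex with label $m_1+\dots+m_n-n$. By (8) this label lies in $T$. The graph remains a forest, the other negative copies keep their degrees, and the expression for $|h|$ is unchanged. When no negative copy is left, $|h|$ is a nonempty sum of elements of $T$. ∎

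In a constant-sum construction every point has to lie on lines of all the required sizes, so cycles cannot be avoided. We arrange that they create no short relations.

Let $n_1<\dots<n_r$ be the minimal generators of $T$. They are pairwise incongruent modulo $n_1$, so $r\le n_1$ and
$$\theta:=\sum_{i=1}^r1/n_i<1.$$

**Proposition 6:** *For every $g\ge1$ there are a finite set $\Omega$ and, for each $i$, a partition of $\Omega$ into lines of size $n_i$, with the following property. If a nonnegative integer-valued function $h$ with $0<|h|\le g$ lies in the linear span of the indicator functions of the lines, then $|h|\in T$.*

**Proof:** The free product of the cyclic groups of orders $n_1,\dots,n_r$ is residually finite. (It has a free subgroup of finite index; cf. [11].) So it has a finite quotient $A$ in which no nontrivial reduced word with at most $g/(1-\theta)$ syllables becomes trivial. Take as lines in $A$ the cosets of the $r$ cyclic subgroups. Then any family of at most $g/(1-\theta)$ lines has a forest as its incidence graph. Since lines of the same size are disjoint, every family $\mathcal L$ of lines satisfies
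$$|\mathcal L|\le\theta\,\Big|\bigcup\mathcal L\Big|.\tag{9}$$

Let $J$ be the set of pairs $(\ell,p)$ with $p\in\ell$. Choose an integer $q>g|A||J|$, and let $H:=(\mathbb Z/q\mathbb Z)^J$, with standard generators $e_{\ell,p}$. Define $\Omega:=A\times H$, with the lifted lines
$$\ell_z:=\{(p,z+e_{\ell,p})\mid p\in\ell\},\qquad z\in H.$$
For each $i$ the lifted lines of size $n_i$ partition $\Omega$.

Let $h=\sum c(\ell,z)1_{\ell_z}$ be as in the statement, and let $B\subset A$ be the projection of its support. Choose a family $\mathcal L$ of lines in $A$ which maximizes
$$|\mathcal L|-\Big|\bigcup\mathcal L\setminus B\Big|.$$
The maximum is nonnegative and $|B|\le g$. So (9) gives $|\mathcal L|\le g\theta/(1-\theta)$, and $\mathcal L$ forms a forest. By maximality, any $t$ lines outside $\mathcal L$ cover at least $t$ points outside $B\cup\bigcup\mathcal L$. By Hall's theorem the lines $\ell\notin\mathcal L$ have distinct representatives $p(\ell)\in\ell$ outside $B\cup\bigcup\mathcal L$.

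A character $\chi$ of $H$ is a family of arbitrary $q$-th roots of unity $\chi_{\ell,p}=\chi(e_{\ell,p})$. Taking Fourier transforms in $z$ gives
$$\hat h(p,\chi)=\sum_{\ell\ni p}\chi_{\ell,p}\,\hat c(\ell,\chi).$$
At the representatives the left side vanishes, and only lines outside $\mathcal L$ occur on the right. This is a square homogeneous system for the $\hat c(\ell,\chi)$ with $\ell\notin\mathcal L$.

Its determinant is a polynomial of degree at most one in each $\chi_{\ell,p}$. It is not the zero polynomial, since the diagonal monomial occurs only once. By induction on the number of variables (the Schwartz–Zippel bound), it vanishes for at most a fraction $|J|/q$ of the characters. For all other characters, $\hat c(\ell,\chi)=0$ for every $\ell\notin\mathcal L$.

Let $W$ be the span of the indicator functions of the lifts of the lines in $\mathcal L$, and let $h'$ be the component of $h$ orthogonal to $W$. The space $W$ is invariant under translations by $H$, so the projection acts on each character separately. Hence $\hat h'(\cdot,\chi)=0$ for all but a fraction $|J|/q$ of the characters.

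The lifts of the forest $\mathcal L$ form a forest whose components have at most $|A|$ points. The projection acts on each component separately, and it does not change $h$ outside them. So $h'$ has at most $g|A|$ nonzero values.

Now we use the discrete uncertainty principle. If $u\ne0$ has at most $s$ nonzero values on $H$, then $|\hat u|^2\le s\|u\|_2^2$, while $|\hat u|^2$ has average $\|u\|_2^2$. So $\hat u$ is nonzero on at least a fraction $1/s$ of the characters. Since $1/(g|A|)>|J|/q$, applying this to each $h'(p,\cdot)$ gives $h'=0$. Thus $h\in W$, and Lemma 5 applies. ∎

**Theorem 7:** *Let $T$ be any set of positive integers which is closed under addition. Then $T=N(P)$ for some finitely supported distribution $P$ on $R$. If $T$ contains all large integers and $1\notin T$, then also $T=N(P)$ for some $P$ with compact support and a piecewise constant density.*

**Proof:** If $1\in T$, take a point mass. If $T=\emptyset$, take a Bernoulli distribution with irrational parameter. Otherwise let $b$ be the greatest common divisor of $T$. Choose $g$ such that all multiples of $b$ above $g$ belong to $T$, and take $\Omega$ from Proposition 6.

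Choose a $\mathbb Q$-linear map $\Phi:\mathbb Q^\Omega\to R$ whose kernel is the rational span of the indicator functions of the lines. Choose a real number $\beta$ outside its range. Let $P$ be the distribution of
$$X:=\Phi(1_{\{\omega\}})+\beta(\xi-1/b),$$
where $\omega$ is uniform on $\Omega$ and $\xi$ is an independent Bernoulli variable with parameter $1/b$.

Take a uniformly chosen line of size $n_i$ and list its points in random order. Independently put $\xi=1$ at a random set of $n_i/b$ positions. This gives $n_i$ variables with distribution $P$ and sum zero. Hence $\mathrm EX=0$ and $T\subset N(P)$.

Conversely, suppose that $n$ points of the support, given by $(\omega_j,\xi_j)$, have sum zero. The coefficient of $\beta$ must vanish, so $b$ divides $n$. Then $h:=\sum_j1_{\{\omega_j\}}$ lies in the kernel of $\Phi$, and $|h|=n$. If $n\le g$, Proposition 6 gives $n\in T$. If $n>g$, the choice of $g$ gives $n\in T$. Hence $N(P)=T$.

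Now let the complement of $T$ be finite, and consider $X+\varepsilon U$ with $U$ independent and uniform on $[-1,1]$. For $n\notin T$ we have shown that $0$ does not lie in the finite set $S^{(n)}$. For small $\varepsilon$ the support of $X+\varepsilon U$ therefore also has no $n$ points with sum zero, for any $n\notin T$. For $n\in T$, add to a solution for $X$ an independent vector of $n$ uniform variables with sum zero, which exists by [3], Example 3. ∎

From Theorems 2 and 7 we get the following corollary.

**Corollary 8:** *The sets $N(P)$ of the compactly supported distributions on $R$ which are not thin are exactly the additive semigroups of integers $\ge2$ with finite complement.*

## Zusammenfassung

Der Träger von $P$ sei kompakt und in keiner Hyperebene enthalten. Genau dann beschreibt die konvexe Ordnung, bis auf den Verlust einer festen Zahl von Summanden, alle möglichen Summen $P$-verteilter Zufallsvariablen, wenn $P$ auf keiner additiven Halbgruppe vom Lebesgue-Maß null konzentriert ist. Jede additive Halbgruppe natürlicher Zahlen tritt für eine geeignete Verteilung als Menge der Anzahlen auf, die eine konstante Summe zulassen.

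## Résumé

Supposons le support de $P$ compact et contenu dans aucun hyperplan. L'ordre convexe décrit, à un nombre fixe de termes près, toutes les sommes possibles de variables de loi $P$ si et seulement si $P$ n'est portée par aucun semi-groupe additif de mesure de Lebesgue nulle. Tout semi-groupe additif d'entiers strictement positifs est, pour une loi convenable, l'ensemble des nombres de termes permettant une somme constante.
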